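# AN ACCELERATED CYCLE DESCENT METHOD FOR MINIMIZING A SUM OF EUCLIDEAN NORMS ON A NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of $m$ Euclidean norms, or squared norms, of vectors with at most $d$ components, where each component is a weighted and shifted difference of two variables. Suppose that the shifts are integers and that the shifts, the weights, their reciprocals, and $1/\varepsilon$ are polynomially bounded. We give a deterministic method that finds a solution with relative objective error $\varepsilon$, and a dual certificate, in $d^2m\,(md)^{o(1)}\varepsilon^{-1/2}$ arithmetic operations. We know of no earlier bound for this class that is almost linear in $m$ and grows more slowly than $1/\varepsilon$. The method accumulates the multipliers of a shifted barrier as least squares weights, and it treats its subproblems by descent along cycles. It applies to Euclidean multifacility location, isotropic total variation denoising, and convex clustering. We also show that an exponent below $1/2$, even for planar multifacility location, would improve on the conjugate gradient bound for sparse linear systems with a bounded solution.

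**Key words.** sum of norms, Euclidean multifacility location, total variation, acceleration, minimum ratio cycles, almost-linear time

**AMS subject classifications.** 90C25, 90C35, 90B85, 68Q25

## 1. Introduction.

Our subject is the convex program

$$\min_{x\in R^n}\ f(x)=\sum_{i\in I}\|b_i-A_i^Tx\|+\frac12\sum_{i\in J}\|b_i-A_i^Tx\|^2, \tag{1.1}$$

where $I$ and $J$ partition $\{1,\dots,m\}$, each $b_i$ has at most $d$ components, and $\|\cdot\|$ is the Euclidean norm. For $J=\emptyset$ this is the classical problem of minimizing a sum of norms. Put $A=[A_1,\dots,A_m]$, let $b$ collect the $b_i$, and let $r(x)=b-A^Tx\in R^N$, so that $N\le md$. Throughout the paper we assume that the problem comes from a network, in the following sense.

**Assumption A.** Each component of $r(x)$ has the form $w_e(c_e-x_u+x_v)$ with distinct $u,v\in\{0,\dots,n\}$, where $x_0=0$. Every variable occurs in some component. The $c_e$ are integers, $|c_e|\le U$, and $1/U\le w_e\le U$, where $U=N^{O(1)}$.

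We regard $e$ as an arc from $u$ to $v$. The Euclidean multifacility location (EMFL) problem has this structure, as do isotropic total variation denoising and convex clustering.

The oldest methods for sums of norms solve a sequence of weighted least squares problems; see Weiszfeld [26] and Eyster, White, and Wierwille [12]. Newton-type methods were developed by Calamai and Conn [3], Overton [20], Andersen et al. [1], and Qi and Zhou [22]. The last paper, which is our starting point, smooths the projection onto the balls that constrain the dual variables. These papers do not bound the total work. Xue and Ye [27] gave an interior-point method with $O(\sqrt m)$ iterations per digit of accuracy, up to logarithms. Its Newton systems are not Laplacian, and Kyng and Zhang [15] showed that systems of this kind can be as hard as general ones. For fixed $d$, the method of Lee, Song, and Zhang [16] runs in about the time of a matrix multiplication, which is at least quadratic. Nearly linear time is known for a single facility [10].

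A second line of work accepts a power of $1/\varepsilon$ in return for a smaller power of $m$. For fixed $d$ and up to logarithms, Chin et al. [8] obtained the bound $m^{4/3}\varepsilon^{-8/3}$, and Manoj and Ovsiankin [17] use $\sqrt n/\varepsilon$ linear system solves. The dual of (1.1) resembles a multicommodity flow problem. For such problems, almost-linear time multiplied by $1/\varepsilon$ was reached by Sherman [24] and by Chen, Graur, and Sidford [4]. Chen and Ye [7] reach high accuracy when the capacities are replaced by suitable power penalties. Accelerated gradient methods have the rate $\varepsilon^{-1/2}$ for denoising problems [2], but their constants depend on the weights.

Here we prove that, under Assumption A and for $\varepsilon\ge N^{-O(1)}$, relative error $\varepsilon$ can be reached in time

$$d^2\,m\,N^{o(1)}\,\varepsilon^{-1/2}. \tag{1.2}$$

No uniqueness, nondegeneracy, or strict complementarity is needed. For fixed $d$, the bound is $m^{3/2+o(1)}$ at $\varepsilon=1/m$, and it remains subquadratic for $\varepsilon\ge m^{-c}$ with any constant $c<2$.

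The method has $T\approx\varepsilon^{-1/2}$ rounds. In each round, term $i$ receives a multiplier $z_i$, which is added to a least squares weight $W_i$. The Hessian block of that term then has condition number about $1+Tz_i/W_i$. Some blocks may be badly conditioned in every round. However, the ratios $z_i/W_i$ sum over the rounds to a logarithm, so each block is well conditioned on average. The main observation is that the error left by descent along cycles depends on the *sum* of these condition numbers, and not on the largest one.

Several ingredients are borrowed. Descent along minimum ratio cycles with lazily updated gradients comes from the minimum cost flow algorithms of Chen et al. [5, 6]. Shifted barriers are classical [21], and increasing least squares weights appear in [8, 11]. Our accuracy estimate is related to the excessive gap technique [19] and to "be the leader" proofs of acceleration [25]. Curvature of the feasible set was used to accelerate the Frank–Wolfe method in [13].

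Section 2 collects facts about duality, and section 3 studies the barrier. The method is stated and analyzed in section 4 and applied in section 5. Section 6 relates the exponent $1/2$ to the conjugate gradient method, and section 7 contains final remarks.

We write $f^*$ for the optimal value of (1.1) and $Y=\{y\in R^N:Ay=0\}$. A vector $y$ has blocks $y_i$ and scalar components $y_e$. It lies in $Y$ exactly when $(w_ey_e)$ is a circulation. For $\ell>0$ let $\|y\|_\ell=\sum_e\ell_e|y_e|$. Time means the number of comparisons and exact arithmetic operations, including square roots.

We use two known results. The first is the fully dynamic minimum ratio cycle data structure together with its mechanism for maintaining flows. We state it after rescaling arc $e$ by $w_e$.

**Theorem 1.1** (see [5, section 3], and [6] for the origin of the interface). *There are a number $\gamma=N^{o(1)}$, $\gamma\ge1$, and a deterministic data structure as follows. It is initialized with $y\in Y$, lengths $\ell>0$, a vector $v\in R^N$, and parameters $q,\alpha,\tau>0$. It stores $y$ implicitly and supports the following operations, in any adaptively chosen order.*

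(i) *Read $y_e$, or read $y_e$ and reset $\ell_e$ and $v_e$, for a given arc $e$.*

(ii) *Attempt a move. The structure either certifies that $v^T\Delta\ge-\gamma q\|\Delta\|_\ell$ for all $\Delta\in Y$, or replaces $y$ by $y+\Delta$, where*

$$\Delta\in Y,\qquad \|\Delta\|_\ell\le\alpha,\qquad v^T\Delta\le-q\alpha .$$

*After a move it reports the values of some arcs, so that $\ell_e|y_e-\hat y_e|\le\tau$ for every $e$. Here $\hat y_e$ is the value most recently supplied, read, or reported.*

*The initialization, $t_1$ operations of type* (i), *and $t_2$ of type* (ii) *take time $\gamma\,(N+t_1+t_2+t_2\alpha/\tau)$. It is assumed that all numbers supplied, and the reciprocals of the lengths and parameters, are at most $N^{O(1)}$ in absolute value.*

**Theorem 1.2** (see [9]). *A consistent Laplacian system on a graph with $N$ edges and weights between $N^{-O(1)}$ and $N^{O(1)}$ can be solved deterministically, with relative error $N^{-O(1)}$ in the energy norm, in time $N^{1+o(1)}$.*

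## 2. Some preliminaries.

The function $f$ is a coercive function of $r(x)$, which ranges over an affine subspace. Hence it has a minimizer $x^*$. Put $r^*=r(x^*)$.

**Lemma 2.1.** *In time $O(N)$ one can either find $x$ with $f(x)=0$ or conclude that $f^*\ge1/(2U^2N^2)$.*

*Proof.* Choose $x$ so that the residuals vanish on a spanning forest. If another residual is nonzero, then the signed sum of the $c_e$ around its fundamental cycle is a nonzero integer. For every choice of the variables, some arc of that cycle then has $|c_e-x_u+x_v|\ge1/N$. The term containing this arc is at least $1/(2U^2N^2)$. ∎

Define

$$h(y)=b^Ty-\frac12\sum_{i\in J}\|y_i\|^2,\qquad g_i(y)=\frac{\|y_i\|^2-1}{2}\quad(i\in I).$$

The dual of (1.1) is to maximize $h$ over the *dual feasible* vectors, namely those $y\in Y$ with $\|y_i\|\le1$ for all $i\in I$. Our iterates may leave these balls, so we need the following form of weak duality.

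**Lemma 2.2.** *Every $y\in Y$ satisfies*

$$h(y)\le f^*+\sum_{i\in I}\|r_i^*\|\,g_i(y). \tag{2.1}$$

*Proof.* Since $Ay=0$, we have $b^Ty=(r^*)^Ty$. For $i\in I$, use $(r_i^*)^Ty_i\le\|r_i^*\|\|y_i\|$ and $\|y_i\|\le1+g_i(y)$. For $i\in J$, use $(r_i^*)^Ty_i-\|y_i\|^2/2\le\|r_i^*\|^2/2$. ∎

The next lemma turns a vector of weights into a primal solution.

**Lemma 2.3.** *For $\Lambda>0$ and $W_i>0$, $i\in I$, let*

$$Q(x)=\sum_{i\in I}\left(\frac{\Lambda^2\|r_i(x)\|^2}{2W_i}+\frac{W_i}{2}\right)+\frac\Lambda2\sum_{i\in J}\|r_i(x)\|^2. \tag{2.2}$$

*Then $Q(x)\ge\Lambda f(x)$ for all $x$, and*

$$\min_{y\in Y}\Big\{\sum_{i\in I}W_ig_i(y)-\Lambda h(y)\Big\}=-\min_xQ(x). \tag{2.3}$$

*Proof.* The first claim is the arithmetic-geometric mean inequality. For the second, let $x$ minimize $Q$. On $Y$ we may replace $b^Ty$ by $r(x)^Ty$ in the expression in braces. The resulting function has unconstrained minimum $-Q(x)$, attained at $y_i=\Lambda r_i(x)/W_i$ for $i\in I$ and $y_i=r_i(x)$ for $i\in J$. This $y$ lies in $Y$, because $0=\nabla Q(x)=-\Lambda Ay$. ∎

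## 3. A shifted barrier for the unit ball.

Fix a number $F\ge f^*>0$ and an integer $T\ge2$. Let $p$ be the least integer with

$$p\ge8,\qquad 2^p\ge20p^2mT^2 . \tag{3.1}$$

Thus $p=O(\log(mT))$. Set

$$\beta=\frac1T,\qquad \theta=\frac1{8p},\qquad \mu=\frac F{mT},\qquad \eta=p^2F. \tag{3.2}$$

For $s>0$ define

$$P(s)=\mu\left[\left(\frac\beta s\right)^p-\ln s\right],\qquad z(s)=-P'(s)=\frac\mu s\left[p\left(\frac\beta s\right)^p+1\right],$$

and put $P(s)=+\infty$ for $s\le0$. The constraint $g_i(y)\le0$ will be represented by $P(\sigma_i-g_i(y))$, where $\sigma_i$ is a small positive shift.

**Proposition 3.1.** *The functions $P$, $z$, and $P''$ decrease on $(0,\infty)$, and $P$ is convex. Moreover:*

(i) $P(s)\ge\mu(\beta/s)^p$ *and* $z(s)\le P''(s)$ *for* $0<s\le1$;

(ii) $\mu/s^2\le P''(s)\le(p+1)z(s)/s$ *for* $s>0$;

(iii) $sz(s)\le2p\mu$ *for* $s\ge\beta$;

(iv) *if $s>0$ and $|s'-s|\le s/(4p)$, then $P''(s)/2\le P''(s')\le2P''(s)$.*

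*Proof.* We have $P''(s)=(\mu/s^2)[p(p+1)(\beta/s)^p+1]$. Everything except (iv) can be read off from the three formulas. Part (iv) follows from $(1-1/(4p))^{p+2}\ge1-(p+2)/(4p)\ge1/2$. ∎

After each round the shift is moved by a small multiple of the constraint value. The following proposition bounds the effect of this change.

**Proposition 3.2.** *Let $\sigma\in[\beta/2,\beta]$ and $s\ge\beta/2$. Put*

$$g=\sigma-s,\qquad \sigma^+=\min\{\beta,\sigma-\theta g\},\qquad \delta=\sigma-\sigma^+ .$$

*Then the following hold:*

(i) $\sigma^+\in[\beta/2,\beta]$, $\ \theta g\le\delta$, *and* $s-\delta>0$;

(ii) $P(\sigma^+)-P(\sigma)\le\theta\,(z(s)g+2p\mu)$;

(iii) $P(s-\delta)-P(s)+2\,(P(\sigma^+)-P(\sigma))\le3\theta\,(z(s)g+2p\mu)$.

*Proof.* We have $\sigma-\theta g=(1-\theta)\sigma+\theta s\ge\beta/2$. If $g>0$, then $\delta=\theta g\le\theta\beta/2\le\theta s$. If $g\le0$, then $\theta g\le\delta\le0$. This proves (i).

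Next we show that

$$\delta z(s)\le\theta\,(z(s)g+2p\mu). \tag{3.3}$$

This is clear if $\delta=\theta g$. Otherwise $\sigma-\theta g>\beta$, so $\delta\le0$ and $s>\beta$. Then $-z(s)g\le sz(s)\le2p\mu$, and the right side of (3.3) is nonnegative.

The numbers $\delta$ and $g$ do not have opposite signs, and $|\delta|\le|g|/2$. Hence $s+\delta$ lies between $s$ and $\sigma^+=s+g-\delta$. By the convexity of $P$ and the monotonicity of $z$,

$$P(\sigma^+)-P(\sigma)\le\delta z(\sigma^+)\le\delta z(s+\delta)\le\delta z(s). \tag{3.4}$$

Together with (3.3), this gives (ii).

By the mean value theorem,

$$\delta\,(z(s-\delta)-z(s))=\delta^2P''(\xi),\qquad \delta\,(z(s)-z(s+\delta))=\delta^2P''(\xi'),$$

with $\xi$ between $s$ and $s-\delta$, and $\xi'$ between $s$ and $s+\delta$. If $\delta\le0$, then $\xi\ge\xi'$. If $\delta>0$, then $0\le\xi'-\xi\le2\theta s\le\xi'/(4p)$. In both cases Proposition 3.1 gives $P''(\xi)\le2P''(\xi')$. Therefore

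$$P(s-\delta)-P(s)\le\delta z(s-\delta)\le3\delta z(s)-2\delta z(s+\delta).$$

Now (3.3) and (3.4) give (iii). ∎

## 4. An accelerated cycle descent method.

In this section $T$, $F$, and $1/F$ are at most $N^{O(1)}$. Let $\Lambda_k=k(k+1)/2$. The method generates weights $W_i^k$ and shifts $\sigma_i^k$ for $i\in I$. They define

$$L_k(y)=\sum_{i\in I}W_i^kg_i(y)-\Lambda_kh(y),\qquad E_k=\min_{y\in Y}L_k(y),$$

and the merit function of round $k$,

$$\Phi_k(y)=L_{k-1}(y)-k\,h(y)+\sum_{i\in I}P\big(\sigma_i^{k-1}-g_i(y)\big). \tag{4.1}$$

We call $\sigma_i^{k-1}-g_i(y)$ the *slack* of block $i$. All shifts will be at most $\beta\le1/2$. Hence a slack is always at most $1$, and a positive slack implies $\|y_i\|^2\le2$.

**Algorithm 4.1.**

*Step 0.* Set $y^0=0$ and $k=1$. For $i\in I$ set $W_i^0=\mu$ and $\sigma_i^0=\beta$.

*Step 1.* Apply Algorithm 4.2 below to $\Phi_k$, starting from $y^{k-1}$. Call the result $y^k$.

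*Step 2.* For $i\in I$ let $g_i^k=g_i(y^k)$, $s_i^k=\sigma_i^{k-1}-g_i^k$, and $z_i^k=z(s_i^k)$. Set

$$W_i^k=W_i^{k-1}+z_i^k,\qquad \sigma_i^k=\min\{\beta,\ \sigma_i^{k-1}-\theta g_i^k\}.$$

*Step 3.* If $k<T$, increase $k$ by one and return to Step 1.

*Step 4.* Form $Q$ in (2.2) with $W=W^T$ and $\Lambda=\Lambda_T$. Find $\tilde x$ with $Q(\tilde x)\le\min Q+\eta$. Output $\tilde x$ and

$$\tilde y=\frac1{\Lambda_T+4p}\sum_{k=1}^Tk\,y^k .$$

The weight update is chosen so that

$$\nabla L_k(y^k)=\nabla\Phi_k(y^k). \tag{4.2}$$

The function $\Phi_k$ is a sum of functions of single blocks. We measure the curvature of block $i$ by

$$\rho_i(y_i)=W_i^{k-1}+P''\big(\sigma_i^{k-1}-g_i(y)\big)\quad(i\in I),\qquad \rho_i(y_i)=\Lambda_k\quad(i\in J).$$

The inner algorithm keeps a reference value $\bar y_i$ for each block. To *refresh* block $i$ means to read $y_i$, set $\bar y_i=y_i$, give all arcs of the block the length $\ell_i=\sqrt{\rho_i(\bar y_i)}$, and set $v_i$ equal to the $i$th block of $\nabla\Phi_k$ at $\bar y_i$.

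**Algorithm 4.2.**

*Step 0.* Initialize the structure of Theorem 1.1 at $y=y^{k-1}$, with all blocks refreshed and with

$$\alpha=\frac{\sqrt\mu}{37\gamma p\sqrt d},\qquad q=19\alpha,\qquad\tau=\frac\alpha d .$$

*Step 1.* Attempt a move. If a certificate is returned, read $y$ and stop.

*Step 2.* Refresh every block with $\ell_i\|\hat y_i-\bar y_i\|_1>\alpha$, and return to Step 1.

*Remark.* The quantities tested in Step 2 can be maintained in constant time per reported arc. A refresh uses $O(d)$ operations of type (i).

We say that round $k$ is *regular* if $\Phi_k(y^{k-1})\le20\eta$ and all slacks are at least $\beta/2$ at every $y\in Y$ with $\Phi_k(y)\le\Phi_k(y^{k-1})$. This property is determined before the round is run. We shall prove by induction that every round has it.

If rounds $1,\dots,k$ are regular and do not increase their merit functions, then $s_i^j\ge\beta/2$ for $j\le k$. By (3.1),

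$$\mu\le W_i^k\le\mu+Tz(\beta/2)=\mu\big(1+2T^2(p2^p+1)\big)\le4^p\mu . \tag{4.3}$$

**Lemma 4.1.** *Suppose that rounds $1,\dots,k$ are regular. Then every move in round $k$ decreases $\Phi_k$ by at least $\alpha^2$, and Step 2 of Algorithm 4.2 makes no more refreshes in total than there are moves. The round terminates, and*

$$L_k(y^k)-E_k\le e_k:=\mu\Big(m+\sum_{i\in I}\frac{P''(s_i^k)}{W_i^k}\Big). \tag{4.4}$$

*Proof.* By induction we may assume the lemma for the earlier rounds. We first claim that $\ell_i\|y_i-\bar y_i\|\le3\alpha$ implies

$$\ell_i^2/2\le\rho_i(y_i)\le2\ell_i^2,\qquad \|\nabla_i\Phi_k(y)-v_i\|\le18\alpha\ell_i . \tag{4.5}$$

For $i\in J$ this is immediate, since the Hessian block is $\Lambda_k$ times the identity. Let $i\in I$, and let $\bar s$ be the slack at $\bar y_i$. Proposition 3.1(ii) gives $\ell_i\ge\sqrt\mu/\bar s$, so $\|y_i-\bar y_i\|\le\bar s/(8p)$. Since $\|\bar y_i\|\le\sqrt2$, the slack $s$ at $y_i$ satisfies

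$$|s-\bar s|\le2\|y_i-\bar y_i\|\le\bar s/(4p).$$

Thus $s>0$, and Proposition 3.1(iv) gives the first part of (4.5). The Hessian block is

$$\big(W_i^{k-1}+z(s)\big)\,\mathrm{Id}+P''(s)\,y_iy_i^T ,$$

whose norm is at most $3\rho_i(y_i)\le6\ell_i^2$. Integrating from $\bar y_i$ to $y_i$ gives the second part.

Whenever Step 1 is entered, $\ell_i\|y_i-\bar y_i\|_1\le\alpha+d\tau=2\alpha$ for all $i$. Hence (4.5) holds along the whole segment of a move $\Delta$, and

$$\Phi_k(y+\Delta)-\Phi_k(y)\le v^T\Delta+18\alpha\|\Delta\|_\ell\le-19\alpha^2+18\alpha^2=-\alpha^2 .$$

As $\Phi_k$ is bounded below, the round terminates.

The iterates stay in the level set that appears in the definition of regularity. There the slacks are at least $\beta/2$. The blocks $y_i$, $i\in J$, are polynomially bounded there, by $\Phi_k\le20\eta$ and the bound (4.3) on $W^{k-1}$. So the size requirements of Theorem 1.1 are met throughout.

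Before block $i$ is refreshed in Step 2, the sum of $\ell_i\|\Delta_i\|_1$ over the moves since its previous refresh must exceed $\alpha$. Each move contributes at most $\alpha$ to all these sums together. This bounds the number of refreshes.

Finally, let $\Delta\in Y$. The certificate, (4.5), and (4.2) give

$$\nabla L_k(y^k)^T\Delta\ge-(19\gamma+18)\alpha\|\Delta\|_\ell\ge-\sqrt\mu\sum_{i=1}^m\ell_i\|\Delta_i\| .$$

Write $W_i^k=\Lambda_k$ for $i\in J$. Since $L_k$ is quadratic,

$$L_k(y^k+\Delta)-L_k(y^k)\ge\sum_{i=1}^m\Big(\frac{W_i^k}2\|\Delta_i\|^2-\sqrt\mu\,\ell_i\|\Delta_i\|\Big)\ge-\mu\sum_{i=1}^m\frac{\ell_i^2}{2W_i^k}.$$

By (4.5), $\ell_i^2/2\le W_i^k+P''(s_i^k)$ for $i\in I$, while $\ell_i^2=W_i^k$ for $i\in J$. This proves (4.4). ∎

The bound (4.4) involves only the curvature at the point where the descent stops, and the multipliers at that same point are added to the weights. This allows us to sum the errors. Define

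$$H_k=\sum_{j=1}^kj\,h(y^j),\qquad S_k=\sum_{j=1}^k\sum_{i\in I}z_i^jg_i^j,\qquad R_k=\sum_{j=1}^k\sum_{i\in I}\big(P(\sigma_i^j-g_i^j)-P(s_i^j)\big).$$

**Lemma 4.2.** *Let $0\le k\le T$, and suppose that rounds $1,\dots,k$ are regular. Then the following hold:*

(i) $\sum_{j=1}^ke_j\le7\eta$;

(ii) $\sum_{j=1}^kj\,g_i^j\le4p$ *for* $i\in I$, *and* $H_k\le\Lambda_kf^*+\eta$;

(iii) $S_k-H_k\le E_k+8\eta$;

(iv) $\Lambda_kf^*\le-E_k\le H_k+9\eta$;

(v) $R_k\le\eta$.

*Proof.* Since $s_i^j\ge\beta/2$ and $\sigma_i^0=\beta$, Proposition 3.2 applies successively to every update of the shifts. In particular, $\sigma_i^j\in[\beta/2,\beta]$.

(i) Proposition 3.1(ii) gives $P''(s_i^j)\le3pTz_i^j$. By (4.3),

$$\sum_{j=1}^k\frac{z_i^j}{W_i^j}=\sum_{j=1}^k\Big(1-\frac{W_i^{j-1}}{W_i^j}\Big)\le\ln\frac{W_i^k}{W_i^0}\le2p .$$

Hence $\sum_je_j\le\mu mT(1+6p^2)\le7\eta$.

(ii) By Proposition 3.2(i), $\theta g_i^j\le\sigma_i^{j-1}-\sigma_i^j$. Thus $\sum_{j=l}^kg_i^j\le\beta/(2\theta)=4p/T$ for $1\le l\le k$. Summing over $l$ proves the first claim. Then (2.1) gives $H_k\le\Lambda_kf^*+4pF\le\Lambda_kf^*+\eta$.

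(iii) By (4.4) and the definition of $L_j$,

$$E_j+e_j\ge L_j(y^j)=L_{j-1}(y^j)+\sum_{i\in I}z_i^jg_i^j-j\,h(y^j)\ge E_{j-1}+\sum_{i\in I}z_i^jg_i^j-j\,h(y^j).$$

Sum over $j$, and use (i) and $E_0=-\mu|I|/2\ge-\eta$.

(iv) The first inequality is Lemma 2.3 for $k\ge1$, and it is clear for $k=0$. Now sum Proposition 3.2(ii) over all blocks and rounds. The left side telescopes to $\sum_i(P(\sigma_i^k)-P(\beta))\ge0$. Hence

$$S_k\ge-2p\mu mT\ge-\eta ,$$

and (iii) gives the second inequality.

(v) Parts (ii) and (iii) and the first inequality of (iv) give $S_k\le9\eta$. Summing Proposition 3.2(iii) as before, we obtain $R_k\le3\theta(S_k+\eta)\le30\theta\eta\le\eta$. ∎

It remains to bound the total descent. Let $D_j=\Phi_j(y^{j-1})-\Phi_j(y^j)$.

**Lemma 4.3.** *All $T$ rounds are regular, and $\sum_{j=1}^TD_j\le20\eta$.*

*Proof.* Let $0\le k<T$, and suppose that rounds $1,\dots,k$ are regular. Then $D_1,\dots,D_k\ge0$. Put $G_j=\Lambda_jf^*-H_j$. We have $G_0=0$, and $G_j\le9\eta$ for $j\le k$ by Lemma 4.2(iv). For $k\ge1$, summation by parts gives

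$$\sum_{j=1}^k\big(f^*-h(y^j)\big)=\sum_{j=1}^k\frac{G_j-G_{j-1}}j=\frac{G_k}k+\sum_{j=1}^{k-1}\frac{G_j}{j(j+1)}\le9\eta . \tag{4.6}$$

For $k=0$ the left side is zero, so the bound holds then too.

From (4.1), for $1\le j\le k$,

$$\Phi_{j+1}(y^j)-\Phi_j(y^j)=\sum_{i\in I}z_i^jg_i^j-(j+1)h(y^j)+R_j-R_{j-1}.$$

Also $\Phi_1(0)\le mP(\beta+1/2)\le2m\mu\le\eta$. Summing, and using (4.6) and Lemma 4.2(iii) and (v), we get

$$\begin{aligned}\Phi_{k+1}(y^k)+\sum_{j=1}^kD_j&=\Phi_1(0)+S_k-H_k-\sum_{j=1}^kh(y^j)+R_k\\&\le E_k-kf^*+19\eta .\end{aligned} \tag{4.7}$$

In particular $\Phi_{k+1}(y^k)\le20\eta$, since $E_k\le0$.

Let $y\in Y$ satisfy $\Phi_{k+1}(y)\le\Phi_{k+1}(y^k)$, and let $s_i>0$ be its slacks. Then $g_i(y)<\beta$, so (2.1) gives

$$(k+1)h(y)\le(k+1)(f^*+\beta F)\le kf^*+2F .$$

Therefore $\Phi_{k+1}(y)\ge E_k-kf^*-\eta+\sum_{i\in I}P(s_i)$. Comparing this with (4.7), we find

$$\sum_{i\in I}P(s_i)+\sum_{j=1}^kD_j+\big(\Phi_{k+1}(y^k)-\Phi_{k+1}(y)\big)\le20\eta . \tag{4.8}$$

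Every term on the left is nonnegative. Proposition 3.1(i) and (3.1) now give

$$(\beta/s_i)^p\le20\eta/\mu=20p^2mT\le2^p,$$

so $s_i\ge\beta/2$. Thus round $k+1$ is regular, which completes the induction. The bound on $\sum_jD_j$ follows from (4.8) with $k=T-1$ and $y=y^T$. ∎

**Proposition 4.4.** *Algorithm 4.1 takes time $d^2mT\,N^{o(1)}$. The vector $\tilde y$ is dual feasible, and*

$$f(\tilde x)-h(\tilde y)\le\frac{22p^2F}{T^2}. \tag{4.9}$$

*Proof.* By Lemmas 4.1 and 4.3, the number of moves in all rounds together is at most

$$20\eta/\alpha^2=O(\gamma^2p^4\,d\,mT).$$

The same bound holds for the number of refreshes in Step 2 of Algorithm 4.2. Since $\alpha/\tau=d$, Theorem 1.1 charges $O(\gamma d)$ for each move and each refresh. Each round costs a further $O(\gamma N)$.

The Hessian of $Q$ is a Laplacian with the row and column of vertex $0$ deleted. Its weights, their reciprocals, and $Q(0)/\eta$ are polynomially bounded by (4.3). So Step 4 takes time $N^{1+o(1)}$ by Theorem 1.2. This proves the time bound.

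For $i\in I$, Lemma 4.2(ii) gives

$$\sum_{k=1}^Tk\|y_i^k\|\le\sum_{k=1}^Tk(1+g_i^k)\le\Lambda_T+4p .$$

Hence $\tilde y$ is dual feasible, and $h(\tilde y)\le f^*\le F$ by (2.1). Since $h$ is concave and $h(0)=0$,

$$H_T\le(\Lambda_T+4p)h(\tilde y)\le\Lambda_Th(\tilde y)+\eta .$$

By Lemmas 2.3 and 4.2(iv),

$$\Lambda_Tf(\tilde x)\le Q(\tilde x)\le-E_T+\eta\le H_T+10\eta\le\Lambda_Th(\tilde y)+11\eta .$$

Dividing by $\Lambda_T\ge T^2/2$ gives (4.9). ∎

We can now prove the main result.

**Theorem 4.5.** *Suppose that Assumption A holds and that $N^{-O(1)}\le\varepsilon\le1$. Then a point $x$ and a dual feasible vector $y$ with*

$$f(x)\le(1+\varepsilon)h(y)\le(1+\varepsilon)f^*$$

*can be computed deterministically in time $d^2m\,N^{o(1)}\varepsilon^{-1/2}$.*

*Proof.* If Lemma 2.1 finds $x$ with $f(x)=0$, take $y=0$. Otherwise choose $T=O(\varepsilon^{-1/2}\log(2m/\varepsilon))$ such that $22p^2/T^2\le\varepsilon/4$, and run Algorithm 4.1 with $F=f(0)$. If $f(\tilde x)<F/2$, replace $F$ by $f(\tilde x)$ and run it again.

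We always have $f^*\le F\le f(0)\le N^{O(1)}$. By Lemma 2.1, there are therefore $O(\log N)$ runs. In the last run $F\le2f(\tilde x)$, so (4.9) gives $(1-\varepsilon/2)f(\tilde x)\le h(\tilde y)$. This implies the assertion. ∎

## 5. Applications.

We specialize Theorem 4.5 to three problems. In each of them the graph is arbitrary.

**The EMFL problem.** A graph with $m$ edges has some vertices fixed at given points of $R^d$. These are the existing facilities. The other vertices, the new facilities, are to be placed so as to minimize

$$\sum_{uv}w_{uv}\|x_u-x_v\| . \tag{5.1}$$

Take the coordinates of the new facilities as variables. An edge between two new facilities gives $d$ arcs with $c_e=0$. An edge to an existing facility gives $d$ arcs to vertex $0$, whose shifts are the coordinates of that facility. Edges between existing facilities contribute a nonnegative constant and may be dropped. Hence we obtain the following.

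**Theorem 5.1.** *Fix $d$. Suppose that the existing facilities have integer coordinates, and that these coordinates, the weights, the reciprocals of the weights, and $1/\varepsilon$ are bounded by $m^{O(1)}$. Then a placement whose cost is within a factor $1+\varepsilon$ of the minimum of* (5.1) *can be found in time $m^{1+o(1)}\varepsilon^{-1/2}$, for $\varepsilon\le1$.*

**Isotropic total variation denoising.** Each pixel $v$ has an observed intensity $a_v$ and a set $\mathcal N(v)$ of at most $d$ neighbors. The discrete form of the model of Rudin, Osher, and Fatemi [23] is

$$\min_x\ \lambda\sum_v\Big(\sum_{u\in\mathcal N(v)}(x_u-x_v)^2\Big)^{1/2}+\frac12\sum_v(x_v-a_v)^2. \tag{5.2}$$

**Convex clustering.** Given points $a_v\in R^d$ and a weighted graph on them, the model of [14] is

$$\min_x\ \sum_{uv}w_{uv}\|x_u-x_v\|+\frac12\sum_v\|x_v-a_v\|^2. \tag{5.3}$$

In both models the first sum supplies the blocks in $I$, and the second supplies those in $J$.

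**Theorem 5.2.** *Fix $d$, and let $m$ be the total number of terms in* (5.2) *or* (5.3). *Suppose that the $a_v$ are integral, and that their entries, the weights $\lambda$ or $w_{uv}$, the reciprocals of the weights, and $1/\varepsilon$ are bounded by $m^{O(1)}$. Then relative objective error $\varepsilon\le1$ can be reached in time $m^{1+o(1)}\varepsilon^{-1/2}$.*

## 6. Comparison with conjugate gradients.

We now give evidence that the exponent $1/2$ is hard to improve. Fix an integer $\nu\ge1$, and consider the following problem.

**Problem LS.** A matrix $B$ has $n$ rows, entries in $[-1,1]$, no zero column, and at most $\nu$ nonzero entries in each row and column. The system $Bt=c$ has a solution $t^*$ with $\|t^*\|_\infty\le1$. Given $\delta$ with $n^{-O(1)}\le\delta\le1$, find $t$ with $\|Bt-c\|\le\delta\sqrt n$.

After $k$ steps, conjugate gradients on the normal equations leave a residual $O(\|B\|\|t^*\|/k)$. So they solve Problem LS in time $O(n/\delta)$. For general matrices accessed only through matrix-vector products, this residual bound has the optimal order [18].

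The next reduction is in the spirit of [15]. Its point is that no power of $n$ is lost in the accuracy.

**Theorem 6.1.** *Suppose that, for $d=2$ and some $a\ge0$, the time bound in Theorem 5.1 can be replaced by $m^{1+o(1)}\varepsilon^{-a}$. Then Problem LS can be solved in time $n^{1+o(1)}\delta^{-2a}$.*

*Proof.* Introduce variables for the products in each row of $Bt$, for their partial sums, and for the negatives of those sums. This gives $O(n)$ equations of the two forms

$$t+t'+t''=0,\qquad \kappa t+\kappa't'=c_0\quad\text{with }\max\{|\kappa|,|\kappa'|\}=1. \tag{6.1}$$

Replace each variable by three copies, with colors $0,1,2$, tied together by two equations of the second form. Choose the copies so that the variables in each equation have distinct colors. The new system has a solution with entries in $[-\nu,\nu]$.

At the copies of color $0$, each residual of $Bt=c$ is bounded by a constant times the sum of $O(1)$ absolute residuals of the new system. Each new residual is used $O(1)$ times in these bounds. It therefore suffices to solve (6.1) with residual norm at most a small constant times $\delta\sqrt n$.

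Let $n_0,n_1,n_2$ be unit vectors in the plane with sum zero, and let $R=10\nu$. Let $\mathcal H_j(t)$ be the regular hexagon with center $-Rn_j$ and apothem $R+t$ that has a side with outer normal $n_j$. We call that side *marked*. It lies on the line $n_j^T\xi=t$.

For a variable of color $j$ that occurs in $k$ equations, create a cycle of six new facilities, corresponding to the vertices of $\mathcal H_j$. Join each of them to an existing facility at the corresponding vertex of $\mathcal H_j(R)$. Take $k$ parallel copies of each of these twelve edges.

For each equation create one more new facility. Let it subdivide a copy of the marked side of each variable in that equation, using a different copy for each equation. For an equation of the second form, with colors $j$ and $j'$, also join this facility to two existing facilities on the line

$$(\kappa n_j+\kappa'n_{j'})^T\xi=c_0 . \tag{6.2}$$

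Place them at distance $R$ on either side of the point of this line nearest the origin. All edges have weight one, and there are $O(n)$ of them.

A solution of (6.1) with entries in $[-\nu,\nu]$ gives a placement as follows. Put the cycle of a variable with color $j$ and value $t$ on $\mathcal H_j(t)$. Put the facility of each equation at the common point of the lines of its marked sides. For the first form this point exists because $n_0+n_1+n_2=0$. For the second form it lies on (6.2). Its norm is at most $2\nu$, so it is interior to all the segments involved.

Orient the edges, let $r_e(x)$ be the vector along edge $e$ in a placement $x$, and let $u_e$ be its direction in the placement just described. At each new facility the outgoing directions sum to zero: they form angles of $120^\circ$ at a hexagon vertex, and opposite pairs elsewhere. Hence $\sum_eu_e^Tr_e(x)$ does not depend on $x$. It is a lower bound on the cost, attained by our placement, so it equals $f^*=O(n)$.

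Projecting all new facilities onto a fixed disk containing the existing ones does not increase the cost. So we may restrict attention to placements with $\|r_e(x)\|=O(1)$. Let $\pi_e$ be the component of $r_e(x)$ perpendicular to $u_e$. Since $\pi_e^2\le2\|r_e\|(\|r_e\|-u_e^Tr_e)$, we obtain

$$\sum_e\pi_e^2=O\big(f(x)-f^*\big). \tag{6.3}$$

Given such a placement, assign to a variable of color $j$ the value $n_j^Tx_v$, where $v$ is a fixed endpoint of its marked side. Let $\xi$ be the position of the facility of an equation. Each variable of that equation differs from the corresponding $n_j^T\xi$ by $\pm\pi_e$, for an edge $e$ at this facility. The distance from $\xi$ to the line (6.2) is also such a $|\pi_e|$. So the residual of the equation is at most twice the sum of three of these numbers. By (6.3), the squared residual norm of (6.1) is $O(f(x)-f^*)$.

Finally, round the existing facilities to a grid of mesh $\varepsilon$ and rescale to integers. In the original scale, the rounding changes the cost of every placement by $O(\varepsilon n)$. A solution of the rounded instance with relative error $\varepsilon$ therefore has $f(x)-f^*=O(\varepsilon n)$. Taking $\varepsilon$ to be a small constant times $\delta^2$ completes the proof. ∎

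For $a=1/2$, Theorem 6.1 recovers the conjugate gradient bound up to the factor $n^{o(1)}$. Any $a<1/2$ would improve that bound by a power of $1/\delta$ for every instance of Problem LS. We know of no such algorithm. This is a conditional obstruction, and we do not prove an unconditional lower bound.

## 7. Conclusions.

For network problems with polynomially bounded data and blocks of fixed size, a sum of Euclidean norms can be minimized to relative error $\varepsilon\ge m^{-O(1)}$ in time $m^{1+o(1)}\varepsilon^{-1/2}$. The Euclidean structure enters through (4.2). The force exerted by a barrier for a ball is also the gradient of an isotropic quadratic, so it can be kept as a weight that improves the conditioning of all later rounds. Polyhedral capacities lack this property, and our argument does not improve the known bounds for ordinary multicommodity flow.

The result is theoretical. The factor $N^{o(1)}$ inherited from Theorem 1.1 is large, and we have neither implemented the method nor analyzed rounding errors. Lemmas 4.2 and 4.3 use only that the inner solver does not increase $\Phi_k$ and achieves (4.4), so simpler solvers can be substituted without affecting the accuracy guarantee. It remains open whether such a solver can retain the time bound, and whether the factor $d^2$ in (1.2) can be reduced to $d$.
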